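# Functional Registration and Turning Points: Identifiability at Infinite Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the amplitude variation of functional data can be recovered when every curve has undergone its own unknown deformation of time. Known nonparametric results require the amplitude to have rank one, up to a vertical shift. We prove identifiability at infinite rank for nondegenerate Gaussian amplitudes with analytic mean and covariance. The law of the successive heights of the peaks and valleys determines the mean and the covariance up to one deterministic time change. The warp maps can be arbitrary homeomorphisms and can depend on the amplitude in any way. No spectral gap, smallness or stationarity is assumed. Counterexamples show that analyticity cannot be weakened to infinite differentiability, and that the time change cannot be removed under dependence. For independent warps with identity mean, and under a mild further condition, the time change disappears and the law of the warps is identified too. We also give a tuning-free estimator that is strongly consistent over compact classes.

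## 1. Background and Contributions

### Background

A sample of curves usually varies both in the size of its features (amplitude) and in their timing (phase). The usual model is that one observes $\widetilde X=X\circ T^{-1}$, where $X$ is a latent random curve on $[0,1]$ and $T$ is an unobserved random map. Two conditions are customary:

- (a) $T$ is a *warp map*, that is, an increasing homeomorphism of $[0,1]$;
- (b) $\mathbb E T=Id$.

Chakraborty and Panaretos (2021) asked what must be assumed of $X$ for the law of $\widetilde X$ to determine the two sources of variation. They considered the standard model
$$X(t)=\xi\phi(t)+\delta\epsilon(t),\tag{1}$$
with $\phi$ deterministic, $\xi$ a random scalar and $\epsilon$ a random function. They proved identifiability for $\delta=0$ and gave counterexamples of rank two. For $\delta\ne0$ they bounded the asymptotic bias of their estimator in terms of the spectral gap. Likewise, the consistency theory of Tang and Müller (2008) lets $\delta\to0$. Fu and Heckman (2019) treated rank one with a vertical shift. The ambiguity at higher rank is also discussed by Kneip and Ramsay (2008) and by Wagner and Kneip (2019), and rank one has since been quoted as the limit of identifiability (Bauer et al., 2021).

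These counterexamples involve non-Gaussian latent processes. They leave open the most common version of (1), in which the amplitude is a smooth Gaussian process and $\delta$ is fixed.

Work on deformed Gaussian processes addresses a different situation. Perrin (1999), Clerc and Mallat (2003) and Anderes and Stein (2008) recover one smooth deformation of a stationary process from its fine-scale fluctuations. Ailliot et al. (2015) allow a random clock that depends on a stationary path, but prescribe the form of that dependence.

When the paths are smooth and the warps are unrestricted, very little of a curve survives. Two piecewise strictly monotone curves are warps of each other exactly when they have the same values at their endpoints and successive turning points. Each observation therefore supplies only a finite list of heights, with no times attached. The question is whether the law of this list can determine a covariance kernel of infinite rank.

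### Our Contributions

1. We show that it does, for nondegenerate analytic Gaussian processes (Theorem 1). The amplitude law is identified up to a single deterministic time change, whatever the warps are. This covers (1) with any fixed $\delta\neq0$, when $\xi$ is Gaussian, $\phi$ is analytic and $\epsilon$ is, for example, an independent squared-exponential process.
2. For $C^\infty$ Gaussian processes, the same data identify the law of all derivatives at the initial point, up to a time change (Theorem 2).
3. We show that Theorem 1 fails for $C^\infty$ processes, and that its time change cannot be removed by imposing (b). Independence of $X$ and $T$ removes it (Corollary 1).
4. We construct a strongly consistent estimator of the mean and covariance that has no penalty or bandwidth (Theorem 3).

The proof uses the rare curves that begin with $m$ oscillations of small size $\varepsilon$. Their probability is of order $\varepsilon^{m/2}$. Such oscillations must occur near time zero, so their location is known although no time is observed. After rescaling, they are those of a polynomial of degree $m+1$. The correction of relative order $\varepsilon^{d/(m+1)}$ to their law depends on the $d$-th subdiagonal of the Cholesky factor of the covariance of the Taylor coefficients. An exact divergence computation shows that time changes are the only perturbations that these corrections fail to detect. The last step is analytic continuation, which Descary and Panaretos (2019) also used to identify covariances, in the setting of fragmented curves.

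## 2. Identifiability and Counterexamples

**Definition 1 (Analytic Gaussian Regime).** Let $\mathscr G$ be the class of Gaussian processes $X$ on $[0,1]$ such that:

- (G1) the mean $\mu$ and the covariance $K$ are real analytic on neighbourhoods of $[0,1]$ and $[0,1]^2$;
- (G2) for every $n\geq1$, the conditional covariance matrix of $(X'(0),\dots,X^{(n)}(0))$ given $X(0)$ is nonsingular;
- (G3) $\mathbb E[X'(t)^2]>0$ for every $t\in[0,1]$.

Condition (G2) forces infinite rank. To see how large the class is, let $Y$ be any Gaussian process satisfying (G1). Let $\epsilon$ be an independent stationary Gaussian process with analytic covariance, whose spectral measure $\Lambda$ has infinite support. Then $Y+\delta\epsilon\in\mathscr G$ for every $\delta\neq0$, because
$$\mathrm{Var}\Big(\sum_j c_j\epsilon^{(j)}(t)\Big)=\int\Big|\sum_j c_j(\mathrm i\omega)^j\Big|^2\Lambda(d\omega)>0\qquad(c\ne0).$$
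In particular, every continuous Gaussian process is a weak limit of members of $\mathscr G$.

A process in $\mathscr G$ has analytic paths (Belyaev, 1959), and they are almost surely nonconstant. Each path thus has finitely many turning points $t_1<\dots<t_k$. Its *height sequence* is
$$H(X)=\big(X(0),X(t_1),\dots,X(t_k),X(1)\big),$$
and $H(\widetilde X)=H(X)$ for every warp.

We call a functional $\Psi$ on $C[0,1]$ *invariant* if $\Psi(x\circ g)=\Psi(x)$ for all warp maps $g$. We write $X_1\approx X_2$ if $\mathbb E\Psi(X_1)=\mathbb E\Psi(X_2)$ for all bounded continuous invariant $\Psi$.

To fix a time scale, we use a mean-square version of the local variation distribution of Chakraborty and Panaretos (2021):
$$J_X(t)=\int_0^t\{\mathbb E[X'(u)^2]\}^{1/2}\,du,\qquad F_X=J_X/J_X(1).$$
We call $X\circ F_X^{-1}$ the *canonical version* of $X$.

**Theorem 1 (Identifiability).** *For $X_1,X_2\in\mathscr G$ the following are equivalent:*

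- *(i) $H(X_1)\overset d=H(X_2)$;*
- *(ii) $X_1\approx X_2$;*
- *(iii) the canonical versions of $X_1$ and $X_2$ have the same law;*
- *(iv) $X_2\overset d=X_1\circ g$ for a deterministic warp map $g$.*

*In particular, let $T_1,T_2$ be random warp maps, with $T_i$ depending on $X_i$ in any way. If $X_1\circ T_1^{-1}\overset d=X_2\circ T_2^{-1}$, then (iii) and (iv) hold.*

All proofs are in the Appendix. The main part of the argument does not use analyticity, and gives the following result.

**Theorem 2 (Identifiability at the Initial Point).** *Let $X_1,X_2$ be Gaussian processes with $C^\infty$ paths that satisfy (G2). If $X_1\approx X_2$, there is a deterministic increasing $C^\infty$ diffeomorphism $g$ of $[0,1]$ such that*
$$\big(X_2^{(j)}(0)\big)_{j\ge0}\overset d=\big((X_1\circ g)^{(j)}(0)\big)_{j\ge0}.$$

Under independence, Theorem 1 combines with the rank one argument of Chakraborty and Panaretos to identify the whole model.

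**Corollary 1 (Independent Warps).** *Let $X_1,X_2\in\mathscr G$, with $\mathrm{Var}\{X_1(1)-X_1(0)\}>0$. Let $T_i$ be independent of $X_i$ and satisfy (a) and (b). Then*
$$\widetilde X_1\overset d=\widetilde X_2\iff\big\{X_1\overset d=X_2,\ \ T_1\overset d=T_2\big\}.$$

The next two examples show that neither the analyticity in Theorem 1 nor the independence in Corollary 1 can be dropped.

**Counterexample 1 (Smoothness is not enough).** For convenience we work on $[-4,3]$. Let $\kappa$ be a smooth function supported in $(-1,1)$, not even, with $|\kappa''|<2$. Put $h_1(u)=u^2+\kappa(u)$ and $h_2(u)=h_1(-u)$. Let $\chi$ be smooth and supported in $(-3,3)$, with $|\chi'|\le1$ and $\chi(u)=u$ on $[-1,1]$. Define
$$\mu_i(u)=h_i(u)-uh_i'(u),\qquad \phi_i(u)=2\chi(u)+h_i'(u)-2u,\qquad X_i=\mu_i+\xi\phi_i+G.$$
Here $\xi\sim N(0,1)$. The process $G$ is an independent centred squared-exponential process, multiplied by a smooth cutoff that equals one near $-4$ and vanishes on $[-3,3]$. Both $X_i$ are Gaussian with $C^\infty$ paths, and they satisfy (G3) and, at the left endpoint, (G2).

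Outside $(-1,1)$ both processes equal $-u^2+2\xi\chi(u)+G(u)$. On $[-1,1]$ we have $X_i'(u)=(\xi-u)h_i''(u)$. There are two cases.

- If $|\xi|\ge1$, both curves are strictly monotone on $[-1,1]$, in the same direction.
- If $|\xi|<1$, then on $[-3,3]$ the curve $X_i$ rises from $-9$ to $h_i(\xi)$ and falls back to $-9$.

In $X_2$, replace $\xi$ by $-\xi$ on the event $\{|\xi|<1\}$. This preserves the law of $X_2$ and makes each of its paths a warp of the corresponding path of $X_1$. Hence $X_1\approx X_2$.

Suppose that $X_2\overset d=X_1\circ g$ for a deterministic warp map $g$. The means are strictly unimodal, with mode $0$, and both equal $-1$ at $u=1$. Hence $g(1)=1$. Comparing covariances with the value at $u=1$ gives $\phi_2=\phi_1\circ g$. For $|x|<1$ it follows that
$$h_2(x)=\max(\mu_2+x\phi_2)=\max(\mu_1+x\phi_1)=h_1(x),$$
which is false because $\kappa$ is not even.

**Counterexample 2 (Dependence and the time scale).** Let $X$ be centred Gaussian with covariance $e^{-(s-t)^2}$. Put $\ell=\mathbb E[X\mid X(0),X(1)]$ and $X^*=2\ell-X$. The map $X\mapsto X^*$ is an involution that preserves the law and the endpoint values.

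With positive probability, both $X$ and $X^*$ have positive derivative on $[0,1]$. Indeed, $X-\ell$ is independent of the endpoint values, and when $X(1)=-X(0)=\lambda$ the function $\ell$ equals $\lambda\{e^{-(1-t)^2}-e^{-t^2}\}/(1-e^{-1})$, whose derivative is uniformly large for large $\lambda$. On this event $X^*=X\circ W_0$, where $W_0$ is an analytic diffeomorphism, almost surely different from $Id$. The involution exchanges $W_0$ and $W_0^{-1}$. Moreover $W_0+W_0^{-1}\not\equiv2\,Id$, since otherwise the iterates of a non-fixed point would form an unbounded arithmetic progression.

By countable additivity there is a subevent $\mathcal E$, invariant under the involution and with $0<\mathbb P(\mathcal E)<1$, on which:

- $W_0$ and $W_0^{-1}$ extend holomorphically to a fixed neighbourhood of $[0,1]$, with a fixed bound;
- $W_0(t_0)+W_0^{-1}(t_0)-2t_0$ has a fixed strict sign, for a fixed $t_0$.

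Set $(Y,W)=(X^*,W_0)$ on $\mathcal E$ and $(Y,W)=(X,Id)$ elsewhere. Then $Y=X\circ W$, $Y\overset d=X$ and $W\overset d=W^{-1}$. So $g=\mathbb EW$ is an analytic diffeomorphism with $g(t_0)\ne t_0$. The amplitude and phase pairs
$$(X,\ Id)\qquad\text{and}\qquad(Y\circ g^{-1},\ W\circ g^{-1})$$
both have amplitude in $\mathscr G$, both satisfy (a) and (b), and both produce the curve $X$. Their warp laws differ. Their amplitude laws differ too, since $F_X=Id$ and $F_{Y\circ g^{-1}}=g^{-1}$.

**Remark 1 (An unknown vertical scale).** Suppose we observe $\Gamma(\widetilde X)$ for an unknown continuous strictly increasing function $\Gamma$, with the normalisation $X(0)\sim N(0,1)$. The law of the initial value determines $\Gamma$. Theorem 1 therefore extends to these non-Gaussian amplitudes.

## 3. Tuning-Free Methodology

Let $X_1,\dots,X_n$ be independent copies of a process in $\mathscr G$, and suppose that the curves $\widetilde X_i=X_i\circ T_i^{-1}$ are fully observed. For laws $P,Q$ on $C[0,1]$ define
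$$\rho(P,Q)=\sup_\Psi\Big|\int\Psi\,dP-\int\Psi\,dQ\Big|,$$
where $\Psi$ ranges over invariant functionals that are bounded by one and $1$-Lipschitz in the supremum norm.

Let $\Theta$ be a set of pairs $(\mu,K)$ that is compact in $C^1[0,1]\times C^2([0,1]^2)$, with every associated Gaussian law $P_{\mu,K}$ in $\mathscr G$. For an infinite-dimensional example, take all pairs that extend holomorphically to fixed neighbourhoods with a fixed bound, and for which $K(s,t)-\delta^2e^{-(s-t)^2}$ is positive semidefinite, with $\delta\ne0$ fixed. This set is compact by Montel's theorem.

- **Step 1:** Form the empirical law $\widetilde P_n$ of $\widetilde X_1,\dots,\widetilde X_n$.
- **Step 2:** Choose a pair in $\Theta$ that minimises $\rho(\widetilde P_n,P_{\mu,K})$.
- **Step 3:** Report the mean $\widehat\mu_n$ and the covariance $\widehat K_n$ of the canonical version of the fitted process.

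The criterion depends on the data only through the height sequences. It requires no model or penalty for the warp maps.

## 4. Asymptotic Theory

**Theorem 3 (Strong Consistency).** *Suppose that the true mean and covariance belong to $\Theta$, and let $\mu^\circ,K^\circ$ be those of the canonical version. Then, almost surely and for every sequence of warp maps $T_1,T_2,\dots$,*
$$\|\widehat\mu_n-\mu^\circ\|_\infty+\|\widehat K_n-K^\circ\|_\infty\to0.$$

**Remark 2.** The scope of these results is as follows.

*Laws and individual curves.* We identify and estimate laws. We do not claim to recover the warp map of an individual curve.

*Rates.* We prove no rate of convergence. The identification rests on rare events, so rates over large classes may be slow.

*Smooth processes.* The covariance in Counterexample 1 has rank one on part of the interval. We do not know whether Theorem 1 holds for $C^\infty$ processes whose derivatives are jointly nondegenerate at every finite set of points.

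## Appendix: Proofs of Formal Statements

### A.1 Expansion at the initial point

Call a Gaussian process $X$ *pinned* if it has $C^\infty$ paths, $X(0)=0$, and every finite set of the Taylor coefficients $A_i=X^{(i)}(0)/i!$, $i\geq1$, has a nonsingular covariance matrix. Cholesky factorisation gives
$$A_i=\sum_{j\le i}L_{ij}\zeta_j,\qquad \sigma_j:=L_{jj}>0,$$
with independent $\zeta_j\sim N(\beta_j,1)$. The numbers $\beta_j$ and $L_{ij}$ determine the law of $(A_i)_{i\ge1}$.

The smooth function $e_j(t)=\mathrm{Cov}(\zeta_j,X(t))$ has Taylor series $\sum_{i\ge j}L_{ij}t^i$. For each $N$,
$$X=\sum_{j\le N}\zeta_je_j+R_N,$$
where $R_N$ is independent of $(\zeta_1,\dots,\zeta_N)$ and vanishes at $0$ together with its first $N$ derivatives. By Fernique's theorem, every $C^k$ norm of $R_N$ has moments of all orders.

**Lemma 1.** *Let $X$ be pinned and $N\ge1$. There is a constant $C$ such that, for all $t\in(0,1]$, $z\in\mathbb R^N$ and $\varepsilon>0$,*
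$$\sum_{j\le N}|z_j|t^j\le C\sup_{[0,t]}\Big|\sum_{j\le N}z_je_j\Big|,\tag{2}$$
$$\mathbb P\Big(\sup_{[0,t]}|X|\le\varepsilon\Big)\le C\varepsilon^Nt^{-N(N+1)/2}.\tag{3}$$

*Proof.* The functions $s\mapsto e_j(ts)/t^j$ in $C[0,1]$ depend continuously on $t\in[0,1]$, if we take them to be $\sigma_js^j$ at $t=0$. For each $t$ they are linearly independent, because they vanish to different orders at $0$. Compactness gives (2).

Now condition on $R_N$. By (2), any two values of $(\zeta_1,\dots,\zeta_N)$ in the event in (3) differ by at most $2C\varepsilon t^{-j}$ in coordinate $j$. The density of this vector is at most one, which gives (3). ∎

### A.2 Functionals that detect initial oscillations

Fix $n\ge1$ and put $m=n-1$. With $y_0=0$, let
$$\mathscr Y=\{y\in\mathbb R^m:\ (-1)^{n-j}(y_j-y_{j-1})>0,\ 1\le j\le m\}.$$
Fix $y\in\mathscr Y$ and put $y_n=y_m+1$. Choose $0<\eta<\frac12\min_{1\le j\le n}|y_j-y_{j-1}|$ and let $M=\eta+\max_{j\le n}|y_j|$.

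Let $f$ be continuous on an interval with left endpoint $0$, with $f(0)=0$. Define $D(f)$ as the infimum of those $\gamma\geq 0$ for which there are times $0=r_0<r_1<\dots<r_n$ such that, for $1\le j\le n$:

- $|f(r_j)-y_j|\le\gamma$;
- on $[r_{j-1},r_j]$, the function $f$ stays within $\gamma$ of the segment joining $y_{j-1}$ and $y_j$.

Set
$$\Phi(f)=(\eta-D(f))_+,\qquad \psi(v)=(\eta-|v-y|_\infty)_+\quad(v\in\mathbb R^m).$$
The support of $\psi$ is a compact subset of $\mathscr Y$. Let $\theta(f)$ be the first time at which $|f|=M$, or the right endpoint of the interval if there is no such time.

**Lemma 2.** *The functional $\Phi$ is bounded and invariant under increasing changes of time. Moreover:*

*(a) $\Phi(f)-\Phi(g)\le\sup_{[0,\theta(f)]}|f-g|$ for $f,g$ defined on the same interval.*

*(b) If $f$ is $C^1$ and $\Phi(f)>0$, then $f'$ has at least $m$ zeros in $(0,\theta(f))$.*

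*(c) Suppose that $f$ is $C^1$, that $|f(S)|>M$, and that $f'$ has at most $m$ zeros in $(0,S)$. If it has exactly $m$ zeros $t_1<\dots<t_m$ there and $f(S)>M$, then $\Phi(f)=\psi(v(f))$, where $v(f)=(f(t_i))_{i\le m}$. Otherwise $\Phi(f)=0$.*

*Proof.* Boundedness and invariance are clear. Suppose that $\Phi(f)>0$, and take times $r_j$ that work for some $\gamma<\eta$. Then $|f|<M$ on $[0,r_n]$, so $r_n\le\theta(f)$. The same times work for $g$ with tolerance $\gamma+\sup_{[0,r_n]}|f-g|$. This proves (a), which is trivial when $\Phi(f)=0$.

The increment $f(r_j)-f(r_{j-1})$ has sign $(-1)^{n-j}$. So $f'$ has this sign at some $u_j\in(r_{j-1},r_j)$, and it vanishes in each interval $(u_j,u_{j+1})$. This proves (b).

Under the assumptions of (c), these are all the zeros of $f'$ in $(0,S)$. Thus $f$ increases on $[u_n,S]$, and $f(S)>M$. Consider an index $j\le m$ for which $y_j$ is a peak. Then $t_j$ maximises $f$ on $[u_j,u_{j+1}]$, which contains $r_j$. Hence
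$$y_j-\gamma\le f(r_j)\le f(t_j)\le y_j+\gamma.$$
Valleys are treated symmetrically, and we obtain $\Phi(f)\le\psi(v(f))$.

Conversely, suppose that there are exactly $m$ zeros, $f(S)>M$ and $\psi(v(f))>0$. Take $r_j=t_j$ for $j\le m$, and let $r_n$ be the time in the final monotone stretch at which $f=y_n$. This shows that $D(f)\le|v(f)-y|_\infty$. ∎

### A.3 Two facts about polynomials

For $b\in\mathbb R^m$ put $b_n=1$ and $P_b(s)=\sum_{j=1}^nb_js^j$. Let $\Omega$ be the open set of $b$ for which $P_b'$ has $m$ distinct positive zeros $t_1(b)<\dots<t_m(b)$, and write $v(b)=v(P_b)$. The next lemma is a form of the theorem of Davis (1957) on polynomials with prescribed extreme values.

**Lemma 3.** *The map $v:\Omega\to\mathscr Y$ is a diffeomorphism, and $\partial v_i/\partial b_j=t_i^j$.*

*Proof.* The formula holds because $P_b'(t_i)=0$. It shows that the Jacobian is a nonzero Vandermonde determinant. The set $\Omega$ is connected, being parametrised by $0<t_1<\dots<t_m$.

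The polynomial $s\mapsto P_b(t_ms)$ has leading coefficient $t_m^n$, so $|v(b)|_\infty=\sup_{[0,t_m]}|P_b|\ge c\,t_m^n$ for some $c>0$. On the preimage of a compact subset of $\mathscr Y$, the $t_i$ are therefore bounded. They also stay apart from each other and from $0$, because consecutive heights do. So $v$ is a proper local diffeomorphism, hence a covering of the convex set $\mathscr Y$, hence a diffeomorphism. ∎

For $d\ge1$ and a real sequence $w=(w_j)_{j\ge1}$, define
$$Q_b(s)=\sum_{j=1}^njw_jb_js^{j+d},\qquad I(w)=\int_\Omega\nabla\psi(v(b))\cdot\big(Q_b(t_i(b))\big)_{i\le m}\,db.\tag{4}$$
If $w$ is constant, then $Q_b$ is a multiple of $s^{d+1}P_b'$, which is an infinitesimal time change, and $I(w)=0$. The converse is the algebraic core of the proof.

**Lemma 4.** *Fix $d\ge1$. If $I(w)=0$ for all $n>d$ and all admissible $y$ and $\eta$, then $w$ is constant.*

*Proof.* Fix $n>d$, put $G_b(s)=sP_b'(s)=\sum_jjb_js^j$, and divide:
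$$Q_b=q_bG_b+V_b,\qquad V_b(s)=\sum_{j=1}^mV_j(b)s^j.$$
The remainder has no constant term because $Q_b(0)=G_b(0)=0$. The $V_j$ and the coefficients of $q_b$ are polynomials in $b$.

Write $\partial_j=\partial/\partial b_j$ and $V=(V_1,\dots,V_m)$. By Lemma 3,
$$Q_b(t_i)=V_b(t_i)=\sum_jV_j\,\partial_jv_i.$$
The function $\psi\circ v$ is Lipschitz and compactly supported in $\Omega$, so
$$I(w)=\int_\Omega\nabla(\psi\circ v)\cdot V\,db=-\int_\Omega(\psi\circ v)\,\mathrm{div}V\,db.$$
Letting $\eta\to0$ for each $y$ shows that $\mathrm{div}V=0$ on $\Omega$. Being a polynomial, $\mathrm{div}V$ then vanishes on all of $\mathbb R^m$.

Let $[s^j]$ denote the coefficient of $s^j$. Since $\partial_jV_b=jw_js^{j+d}-js^jq_b-G_b\,\partial_jq_b$, we obtain
$$0=-\mathrm{div}V=\binom n2q_b(0)+\sum_{j=1}^m[s^j]\big(G_b\,\partial_jq_b\big).\tag{5}$$
Subtracting a constant from $w$ changes $Q_b$ by a multiple of $s^dG_b$ and leaves $V$ unchanged. For the given $n$ we may thus assume that $w_n=0$. We use (5) in two ways.

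First take $b=(0,\dots,0,b_m)$ and put $c=mb_m/n$. Then $G_b=ns^m(s+c)$ and $Q_b=nw_mc\,s^{m+d}$. Hence $q_b(0)=w_mc(-c)^{d-1}$, which is homogeneous of degree $d$ in $b_m$. Since $s^m$ divides $G_b$, only $j=m$ contributes to the sum in (5). Its contribution is $mb_m\,\partial_mq_b(0)=md\,q_b(0)$. So
$$\Big\{\binom n2+md\Big\}\,w_mc(-c)^{d-1}=0\quad\text{for all }c.$$
Thus $w_{n-1}=w_n$ for every $n>d$, and $w_j$ is constant for $j\ge d$.

Next let $k\ge1$, and suppose that $w_j$ is constant for $j>k$. Take $n=k+d$ and normalise this constant to zero. Then $Q_b$ has degree at most $n$, and $q_b=kw_kb_k/n$ does not depend on $s$. Only $j=k$ contributes to the sum in (5), which becomes
$$\Big\{\binom n2+k\Big\}\,\frac{kw_kb_k}{n}=0\quad\text{for all }b.$$
So $w_k$ equals the same constant. Applying this for $k=d-1,\dots,1$ finishes the proof. ∎

### A.4 The law of small initial oscillations

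Let $\varphi$ be the standard normal density, and put $\pi_m=\prod_{j\le m}\varphi(\beta_j)/\sigma_j$. When $m=0$, we read $\pi_m$ as $1$ and $\int_\Omega\psi\circ v$ as $\eta$.

**Proposition 1.** *Let $X$ be pinned, and let $\Phi$ be as in Section A.2.*

*(a) As $\varepsilon\downarrow0$,*
$$\varepsilon^{-m/2}\,\mathbb E\Phi(X/\varepsilon)\to\pi_m\,\sigma_n^{m/2}\,\mathbb E[\zeta_n^{m/2};\zeta_n>0]\int_\Omega\psi(v(b))\,db.$$

*(b) Let $1\le d<n$. Let $Y$ be pinned, with the same $\beta_j$ as $X$ and with $L^Y_{ij}=L_{ij}$ whenever $i-j<d$. Put $w_j=(L^Y_{j+d,j}-L_{j+d,j})/(j\sigma_j)$. Then, as $\varepsilon\downarrow0$,*
$$\varepsilon^{-m/2-d/n}\,\{\mathbb E\Phi(Y/\varepsilon)-\mathbb E\Phi(X/\varepsilon)\}\to\pi_m\,\mathbb E[(\sigma_n\zeta_n)^{m/2-d/n};\zeta_n>0]\ I(w).$$

The expectation in the last limit is finite and positive, because $m/2-d/n>-1$.

*Proof.* We prove (b) and then give the changes needed for (a). Constants $C$ do not depend on $\varepsilon$ or on the parameter $\lambda\ge1$ used below. Put $\tau=\varepsilon^{1/n}$ and $N=(n+1)(2n+3)$.

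*Step 1: a coupling.* Construct $X$ and $Y$ from the same $\zeta_1,\dots,\zeta_N$ and from independent remainders $R_N$ and $R_N^Y$. Let
$$\Xi=1+\sum_{j=n}^N|\zeta_j|+\|R_N\|_{C^{N+1}}+\|R^Y_N\|_{C^{N+1}}.$$
This variable has moments of all orders and does not involve $\zeta_1,\dots,\zeta_m$. With deterministic constants in the $O$ terms,
$$Y(t)-X(t)=\sum_{j\le N}\zeta_j\{jw_j\sigma_jt^{j+d}+O(t^{j+d+1})\}+O(\Xi t^{N+1}).\tag{6}$$

For $Z\in\{X,Y\}$ put $\theta_Z=\theta(Z/\varepsilon)$. Since $|Z|\le M\varepsilon$ on $[0,\theta_Z]$, inequality (2) gives
$$\sum_{j\le N}|\zeta_j|\theta_Z^j\le C(\varepsilon+\Xi\theta_Z^{N+1}).$$
By (6), it follows that $\sup_{[0,\theta_Z]}|Y-X|\le C(\varepsilon\theta_Z^d+\Xi\theta_Z^{N+1})$. Write $\Delta=\Phi(Y/\varepsilon)-\Phi(X/\varepsilon)$. Lemma 2(a) now yields
$$|\Delta|\le C\sum_{Z\in\{X,Y\}}\Big(\theta_Z^d\,1\{\Phi(Z/\varepsilon)>0\}+\varepsilon^{-1}\Xi\theta_Z^{N+1}\Big).\tag{7}$$

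*Step 2: late exits are negligible.* By (3), $\mathbb P(\theta_Z\ge t)\le C_k\varepsilon^kt^{-k(k+1)/2}$ for every $k$. Take $k=n$ and integrate. Since $d\le n(n+1)/2-1$,
$$\mathbb E[\theta_Z^d;\theta_Z>\lambda\tau]\le C\varepsilon^n(\lambda\tau)^{d-n(n+1)/2}\le C\lambda^{-1}\varepsilon^{m/2+d/n}.$$
Taking $k=2n+2$ gives $\mathbb E\theta_Z^{2N+2}\le C\varepsilon^{2n+2}$. By the Cauchy–Schwarz inequality,
$$\varepsilon^{-1}\mathbb E[\Xi\theta_Z^{N+1}]\le C\varepsilon^n=o(\varepsilon^{m/2+d/n}).$$
Let $B$ be the event that $\Phi(Z/\varepsilon)>0$ and $\theta_Z\le\lambda\tau$ for some $Z\in\{X,Y\}$. We have shown that
$$|\Delta|\le C(\lambda\tau)^d1_B+U,\qquad \limsup_{\varepsilon\downarrow0}\varepsilon^{-m/2-d/n}\,\mathbb EU\le C/\lambda,\tag{8}$$
for a nonnegative random variable $U$.

*Step 3: rescaling.* Substitute $\sigma_j\zeta_j=\tau^{n-j}a_j$ for $j\le m$, and write $a_n=\sigma_n\zeta_n$. Let $\nu$ be the product of Lebesgue measure in $a=(a_1,\dots,a_m)$ and the law of $(\zeta_n,\dots,\zeta_N,R_N,R_N^Y)$. Since $\prod_{j\le m}\tau^{n-j}=\varepsilon^{m/2}$,
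$$\varepsilon^{-m/2-d/n}\,\mathbb E\Delta=\int h_\tau\,d\nu,\qquad h_\tau=\tau^{-d}\Delta\prod_{j\le m}\frac{\varphi(\tau^{n-j}a_j/\sigma_j-\beta_j)}{\sigma_j}.$$
The product is bounded and tends to $\pi_m$.

Put $Z_\tau(s)=Z(\tau s)/\varepsilon$, so that $\Phi(Z/\varepsilon)=\Phi(Z_\tau)$. Fix the integration variables and let $\tau\to0$. On compact intervals, $X_\tau$ and $Y_\tau$ converge in $C^2$ to $P(s)=\sum_{j\le n}a_js^j$. By (6), uniformly on compact intervals,
$$\tau^{-d}(Y_\tau-X_\tau)\to Q(s)=\sum_{j\le n}jw_ja_js^{j+d}.$$

Outside a $\nu$-null set, $a_1a_n\neq0$ and $P'$ has simple zeros. Choose $S>0$ beyond its real zeros, with $|P(S)|>M$. For small $\tau$, the derivatives $X_\tau'$ and $Y_\tau'$ have as many zeros in $(0,S)$ as $P'$, and these converge to the zeros of $P'$. By Lemma 2(c), $\Delta=0$ for small $\tau$ unless $a_n>0$ and $P'$ has $m$ positive zeros.

In that remaining case, set $b_j=a_ja_n^{-j/n}$. Then $b\in\Omega$, and
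$$P(s)=P_b(a_n^{1/n}s),\qquad Q(s)=a_n^{-d/n}Q_b(a_n^{1/n}s).$$
The difference $v_i(Y_\tau)-v_i(X_\tau)$ lies between the values of $Y_\tau-X_\tau$ at the $i$-th turning points of $X_\tau$ and of $Y_\tau$. It is therefore equal to $\tau^d\{a_n^{-d/n}Q_b(t_i(b))+o(1)\}$. The function $\psi$ is $C^1$ off finitely many hyperplanes, and their preimage under $v$ is null by Lemma 3. Consequently, $\nu$-almost everywhere,
$$h_\tau\to h=\pi_m\,1\{a_n>0,\ b\in\Omega\}\ a_n^{-d/n}\,\nabla\psi(v(b))\cdot\big(Q_b(t_i(b))\big)_{i\le m}.$$
For fixed $a_n>0$ we have $da=a_n^{m/2}db$. Hence $\int h\,d\nu$ is the limit asserted in (b).

*Step 4: domination.* Fix $\lambda$ and let $\tau<1/\lambda$. On $B$, Lemma 2(b) shows that $Z_\tau'$ has $m$ zeros in $[0,\lambda]$ for some $Z\in\{X,Y\}$. By Rolle's theorem, each of $Z_\tau',\dots,Z_\tau^{(m)}$ has a zero there. Hence
$$|Z_\tau^{(i)}(0)|\le\lambda^{n-i}\sup_{[0,\lambda]}|Z_\tau^{(n)}|,\qquad1\le i\le m.$$
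The expansion of Section A.1 gives
$$Z_\tau^{(i)}(0)=i!\,a_i+O(\tau|a|),\qquad \sup_{[0,\lambda]}|Z_\tau^{(n)}|\le C(\tau|a|+\Xi).$$
So there is a constant $C_\lambda$ such that $B\subset\{|a|\le C_\lambda\Xi\}$ for all sufficiently small $\tau$. This last set has finite $\nu$-measure, because $\mathbb E\Xi^m<\infty$.

Let $H_\lambda=C\lambda^d1\{|a|\le C_\lambda\Xi\}$. By (8),
$$\limsup_{\tau\downarrow0}\int(|h_\tau|-H_\lambda)_+\,d\nu\le C/\lambda.$$
By Fatou's lemma, the same bound holds for $h$. The truncations of $h_\tau$ at $\pm H_\lambda$ converge in $L^1(\nu)$ to that of $h$, by dominated convergence. Therefore $\limsup_{\tau\downarrow0}|\int h_\tau\,d\nu-\int h\,d\nu|\le2C/\lambda$. Letting $\lambda\to\infty$ proves (b).

For (a), take $d=0$ and $\Delta=\Phi(X/\varepsilon)$, and omit $Y$. The bound $\Delta\le\eta\,1\{\Phi(X/\varepsilon)>0\}$ replaces (7). Steps 2 and 4 are unchanged. In Step 3 the pointwise limit is $\pi_m1\{a_n>0,\,b\in\Omega\}\,\psi(v(b))$. ∎

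### A.5 Proofs of the main results

**Proof of Theorem 2.** For a pinned process, $e_1(t)=\mathrm{Cov}(X'(0),X(t))/\{\mathrm{Var}\,X'(0)\}^{1/2}$ and $e_1'(0)>0$. Composing $X$ with an increasing diffeomorphism $g$ replaces $e_1$ by $e_1\circ g$. We can therefore choose $g$, depending only on the covariance, so that $e_1(t)=t$ near $0$. Call the resulting process *normalised*. It has $\sigma_1=1$ and $L_{i1}=0$ for $i>1$.

Let $X\approx Y$ be pinned and normalised. We show that they have the same $\beta_j$ and $L_{ij}$. By Lemma 2, the functionals $f\mapsto\Phi(\pm(f-f(0))/\varepsilon)$ are bounded, continuous and invariant. So they have the same expectations under $X$ and $Y$.

Apply Proposition 1(a) to $X$ and to $-X$. The process $-X$ has the same $L$, with $\zeta_j$ replaced by $-\zeta_j$, and so it has the same $\pi_m$. The two limits are positive, and their ratio is
$$\frac{\mathbb E[\zeta_n^{m/2};\zeta_n>0]}{\mathbb E[|\zeta_n|^{m/2};\zeta_n<0]}.$$
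This is a strictly increasing function of $\beta_n$. Hence $\beta_n^Y=\beta_n$ for all $n\ge1$. The limits then determine $\sigma_n^{m/2}/(\sigma_1\cdots\sigma_m)$ for all $n\ge2$. Since $\sigma_1=1$, induction gives $\sigma_n^Y=\sigma_n$ for all $n$.

Now let $d\ge1$, and suppose that $L^Y_{ij}=L_{ij}$ whenever $i-j<d$. The left side in Proposition 1(b) vanishes for every $\varepsilon$. So $I(w)=0$ for all $n>d$ and all admissible $y,\eta$. By Lemma 4, $w$ is constant. The normalisation gives $w_1=0$, so $w=0$, and the $d$-th subdiagonals agree. By induction on $d$, we get $L^Y=L$.

For the general case, $X_1\approx X_2$ implies $X_1(0)\overset d=X_2(0)$. For $x$ in the support of this law, let $X_i^x$ be the process $X_i-X_i(0)$ conditioned on $X_i(0)=x$, as given by Gaussian regression. It is pinned, by (G2). Its covariance does not depend on $x$, and its law is weakly continuous in $x$. Testing against functionals $\chi(f(0))\Psi(f-f(0))$, with $\chi$ bounded and continuous, shows that $X_1^x\approx X_2^x$ for every such $x$.

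Choose diffeomorphisms $g_1,g_2$, not depending on $x$, that normalise $X_1^x$ and $X_2^x$. By the first part of the proof, the derivatives at $0$ of $X_1\circ g_1$ and $X_2\circ g_2$ have the same conditional law given the initial value. They therefore have the same joint law with it. The chain rule gives the theorem with $g=g_1\circ g_2^{-1}$. ∎

**Proof of Theorem 1.** Clearly (iii) implies (iv), and (iv) implies (i). A piecewise strictly monotone curve is a warp of the polygonal curve through its heights, so (i) implies (ii).

Assume (ii). By (G1) and (G3), $J_i=J_{X_i}$ is an analytic diffeomorphism onto an interval $[0,\ell_i]$. The process $Z_i=X_i\circ J_i^{-1}$ has analytic mean and covariance, and $\mathbb E[Z_i'(t)^2]\equiv1$.

By Theorem 2, the derivatives of $Z_2$ at $0$ have the same law as those of $Z_1\circ h$, for a smooth increasing diffeomorphism $h$. This law determines the Taylor series at $0$ of the second moment of the derivative. That second moment equals $1$ for $Z_2$ and $(h')^2$ for $Z_1\circ h$. Hence $h(t)-t$ vanishes to infinite order at $0$. It follows that the means of $Z_1$ and $Z_2$ have the same Taylor series at $0$, and that their covariances have the same Taylor series at $(0,0)$. By analyticity, $Z_1$ and $Z_2$ have the same law on $[0,\min(\ell_1,\ell_2)]$.

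It remains to compare the lengths. Total variation is the increasing limit of the bounded continuous invariant functionals
$$x\mapsto\min\Big\{k,\ \max_{t_0\le\dots\le t_k}\sum_{j=1}^k|x(t_j)-x(t_{j-1})|\Big\}.$$
So (ii) gives
$$\int_0^{\ell_1}\mathbb E|Z_1'(t)|\,dt=\int_0^{\ell_2}\mathbb E|Z_2'(t)|\,dt<\infty.$$
The integrands are positive and agree on the shorter interval. Hence $\ell_1=\ell_2$, which proves (iii). The last assertion of the theorem follows because $H(X_i\circ T_i^{-1})=H(X_i)$. ∎

**Proof of Corollary 1.** Only the forward implication needs proof. We reduce to rank one by conditioning on a large value of an observed statistic, a device known in econometrics as identification at infinity (Chamberlain, 1986).

The variables $S_i=X_i(1)-X_i(0)=\widetilde X_i(1)-\widetilde X_i(0)$ have the same nondegenerate Gaussian law. Put $f_i(t)=\mathrm{Cov}(S_i,X_i(t))/\mathrm{Var}\,S_i$. This function is analytic, and it is nonconstant because $f_i(1)-f_i(0)=1$. The pair $(X_i-S_if_i,\ T_i)$ is independent of $S_i$. So, conditionally on $S_i>\lambda$, the curve $\widetilde X_i/S_i$ converges in law to $f_i\circ T_i^{-1}$ as $\lambda\to\infty$. Thus $f_1\circ T_1^{-1}\overset d=f_2\circ T_2^{-1}$.

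We now follow the argument of Chakraborty and Panaretos (2021, Lemma 1 and Theorem 1). Let $V_i(t)$ be the fraction of the total variation of $f_i$ accumulated on $[0,t]$. This is a warp map, and the corresponding function for $f_i\circ T_i^{-1}$ is $V_i\circ T_i^{-1}$. Taking inverses gives $T_1\circ V_1^{-1}\overset d=T_2\circ V_2^{-1}$. Taking expectations and using (b) gives $V_1=V_2$, and hence $T_1\overset d=T_2$.

Finally, Theorem 1 gives $X_2\overset d=X_1\circ g$. Then $f_2=f_1\circ g$, so $V_2=V_1\circ g$ and $g=Id$. ∎

**Proof of Theorem 3.** Let $P$ be the true law and $P_n$ the empirical law of the latent curves. By invariance, $\rho(\widetilde P_n,P)=\rho(P_n,P)$. This is at most a constant times the bounded Lipschitz distance between $P_n$ and $P$, which tends to zero almost surely (Dudley, 2002, Theorems 11.3.3 and 11.4.1).

The map $(\mu,K)\mapsto P_{\mu,K}$ is weakly continuous on $\Theta$. Indeed, the finite-dimensional laws vary continuously, and the uniform bound $\mathbb E|X(t)-X(s)|^2\le C|t-s|^2$ gives tightness. So a minimiser exists in Step 2, and its law $\widehat P_n$ satisfies $\rho(\widehat P_n,P)\le2\rho(P_n,P)\to0$. Every limit point in $\Theta$ of the fitted pairs thus has a law $P^*$ with $\rho(P^*,P)=0$.

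Each bounded continuous invariant $\Psi$ is the increasing limit of the bounded, Lipschitz, invariant functionals $x\mapsto\inf_z\{\Psi(z)+k\|x-z\|_\infty\}$. Hence $P^*$ and $P$ satisfy (ii) of Theorem 1, and they have the same canonical version. By (G3), the canonical mean and covariance depend continuously on $(\mu,K)\in\Theta$ in the supremum norm. Compactness of $\Theta$ completes the proof. ∎
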